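\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\xrightarrow{\PP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\setlist[itemize]{leftmargin=*,itemsep=0.55em,topsep=0.5em}
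\setlist[enumerate]{leftmargin=*,itemsep=0.35em,label=\textup{(\alph*)}}
\allowdisplaybreaks[2]
\title{Outliers of Adaptive Gaussian Bandit Designs:\\A Sharp Bai--Yin Law and the Spectral Transitions\\of Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit policy keeps one of $K$ Gaussian vectors in each round, for a number of rounds proportional to the dimension. The bulk of the resulting Gram matrix is known to follow the Marchenko--Pastur law under every causal policy. We determine what happens outside the bulk. We first prove a transport equation for the outlying eigenvalues that holds for every policy. From it we derive a sharp adaptive Bai--Yin law: explicit best possible bounds on the largest and smallest eigenvalues over all policies, attained by rules that follow the current extreme eigenvector. Two candidates suffice to create an outlier at every proportional horizon. We then find all outliers, and their eigenvector overlaps with the unknown parameter, for Thompson sampling, greedy selection and LinUCB. They correspond to the zeros of the characteristic function of an explicit Sturm--Liouville problem. Thompson sampling has no outlier at short horizons and, for $K\ge3$, exactly one at long horizons. In between, the number of outliers is unbounded in $K$, and they occur on both sides of the bulk. The lower outliers are caused by feedback: they disappear when the same sequence of directions is applied to fresh candidates.
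\end{abstract}

\section{Introduction}\label{sec:intro}
The extreme eigenvalues of a bandit design measure how unevenly an algorithm has sampled. The smallest eigenvalue determines the longest axis of a confidence ellipsoid and is the central quantity in analyses of exploration-free algorithms. The leading eigenvectors show where the algorithm has concentrated its effort. An empirical spectral distribution sees neither.

\citet{MB2026} studied the design obtained by selecting one of $K$ fresh $N(0,I_d/d)$ vectors in each of $n\approx\gamma d$ rounds. They proved that no causal policy changes the Marchenko--Pastur bulk, and that maximizing a score in one \emph{fixed} direction produces a single outlier above a threshold. They left open whether an algorithm that learns, such as Thompson sampling, has an outlier transition. Their bulk theorem also raises a worst-case question: how far from the bulk can a policy move an eigenvalue?

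We answer both questions for fixed $K$. The usual approach to outliers writes the matrix as independent noise plus a perturbation of finite rank. That decomposition is not available here, because the selection direction changes in every round and is computed from the noise already in the matrix. We instead follow the outliers in time. An eigenvalue at position $\lambda$ outside the bulk, with unit eigenvector $u$, moves in the time scale $s=t/d$ with velocity
\[
\frac{\E\{d\,(u\T x_{t+1})^2\mid\text{past}\}}{1-g_s(\lambda)},
\]
where $x_{t+1}$ is the next selected vector and $g_s$ is the Stieltjes transform of the bulk. A policy controls the numerator and has no influence on the denominator.

This makes the worst-case question a scalar control problem, which has a closed-form solution. For Thompson sampling, the numerator depends on the alignment of $u$ with the posterior mean. We show that the spectral measure of the posterior mean obeys a closed Riccati equation, and that the poles of its solution are exactly the outliers.

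\section{Existing work}\label{sec:related}
Four lines of work supply the setting, the points of comparison and the tools.

\paragraph{Adaptive Gaussian designs.}
The model, the policy-independent bulk law and the fixed-direction transition are due to \citet{MB2026}. They also observed that a selected vector has law at most $K$ times the Gaussian law, which we use throughout. \citet{SZB2026} obtain the norm of the posterior mean and exact regret curves in the same model. Both papers state that they do not establish an outlier transition for Thompson sampling. Lower bounds on the smallest eigenvalue of a bandit design underlie \citet{Kannan2018} and \citet{Bastani2021}. Such bounds come from matrix concentration, and they do not identify constants when $n/d$ is bounded. \citet{Fan2025} describe the design of LinUCB on the unit ball, where there is no random candidate pool.

\paragraph{Extreme eigenvalues and rank-one updates.}
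For independent entries, the extreme eigenvalues converge to the edges of the bulk \citep{Geman1980,BaiYin1993}. The barrier method of \citet{BSS2012} tracks them through rank-one updates. It was adapted to random vectors by \citet{SV2013} and made asymptotically sharp by \citet{CT2018} for independent isotropic columns. Our worst-case bound is also a barrier argument, but the sharp barrier lies strictly outside the bulk. The question is a spectral analogue of the power of choice in load balancing \citep{ABKU1999} and random graph processes \citep{BF2001}.

\paragraph{Static and dynamical outlier transitions.}
Finite-rank deformations are treated by \citet{BBP2005}, \citet{Paul2007} and \citet{BGN2011}. Transitions along learning trajectories are studied by \citet{BGHJ2025}, \citet{MW2026} and \citet{LPB2026} for Hessians and weight matrices, and \citet{CFB2026} describe transient outliers under gradient flow. In those works the learner does not choose the sample. Here every column is chosen using all earlier columns.

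\paragraph{Characteristics.}
Evaluating a resolvent along the characteristics of its limiting equation goes back to \citet{Pastur1972}; see \citet{HL2019}, \citet{vSW2019} and, for sample covariance matrices, \citet{MM2026}. We use this device with the round number as time, together with the differential equation method for random processes \citep{Wormald1995}.

\section{Our contributions}\label{sec:contributions}
All results hold for a fixed number $K\ge2$ of candidates.
\begin{itemize}
\item \textbf{An equation of motion for outliers under every policy.}
Theorem~\ref{thm:transport} describes the spectrum outside the bulk through the conditional second moments of the selected vectors. It assumes no structure of the policy and no separation between outliers.

\item \textbf{A sharp adaptive Bai--Yin law.}
Theorem~\ref{thm:extreme} identifies the exact set of possible limits of the largest and the smallest eigenvalue, over all causal policies and for every aspect ratio. It also gives optimal policies.

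\item \textbf{The full outlier spectrum of the standard algorithms.}
Theorem~\ref{thm:bandit} gives the number, locations and parameter overlaps of all outliers of Thompson sampling, greedy selection and LinUCB. This settles the question left open by \citet{MB2026}.

\item \textbf{Phenomena absent from the fixed-direction model.}
Corollary~\ref{cor:cascade} shows that outliers can be numerous, can return to the bulk, and can lie below it. Proposition~\ref{prop:replay} shows that even the entire sequence of selection directions does not determine them.
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:setup} contains the definitions and Section~\ref{sec:main} the three main theorems. Section~\ref{sec:transitions} describes the resulting transitions, and Section~\ref{sec:discussion} discusses limitations. The proofs are in Appendices~\ref{app:prelim}--\ref{app:transitions}.

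\section{Adaptive designs and spectral coordinates}\label{sec:setup}
Throughout, $K\ge2$ and $\gamma>0$ are fixed, $n=\lfloor\gamma d\rfloor$, and $d\to\infty$.

\begin{defn}[Adaptive design]\label{def:design}
In round $t$, candidates $x_{t,1},\dots,x_{t,K}$ are drawn independently from $N(0,I_d/d)$, independently of the history $\F_{t-1}$. A policy selects one of them, called $x_t$, as a measurable function of the history, the candidates and a fresh independent seed. The history $\F_t$ includes these variables and any feedback. Put
\[
X_t=[x_1\ \cdots\ x_t],\qquad G_t=X_tX_t\T,\qquad V_t=\E(d\,x_{t+1}x_{t+1}\T\mid\F_t).
\]
Eigenvalues are listed in decreasing order. We write $\lambda_+(G_t)=\lambda_1(G_t)$ and $\lambda_-(G_t)=\lambda_{t\wedge d}(G_t)$ for the largest and the smallest nonzero eigenvalue. For independent standard normal $Z_1,\dots,Z_K$, let
\[
\kappa_+=\E\max_aZ_a^2,\qquad \kappa_-=\E\min_aZ_a^2,\qquad \beta_K=\E\bigl(\max_aZ_a\bigr)^2-1 .
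\]
\end{defn}
One has $\beta_2=0$ and $\beta_K>0$ for $K\ge3$ \citep[Proposition~5.4]{MB2026}, and $\beta_K\to\infty$ as $K\to\infty$. Policies may depend on $d$. A limit that holds for every sequence of policies therefore holds uniformly over policies.

\begin{defn}[Spectral coordinates]\label{def:coordinates}
For $s\ge0$ let $a_s=(1-\sqrt s)^2$, $b_s=(1+\sqrt s)^2$, and
\[
\mu_s=(1-s)_+\delta_0+\frac{\sqrt{(b_s-x)(x-a_s)}}{2\pi x}\mathbf 1_{[a_s,b_s]}(x)\,dx .
\]
Let $\Sigma_s=[a_s,b_s]\cup\{0\}$ if $s<1$, and $\Sigma_s=[a_s,b_s]$ otherwise. The Joukowski map
\begin{equation}\label{eq:z}
z_s(q)=(1+q)(s+1/q)
\end{equation}
is a conformal bijection from $\{0<|q|<s^{-1/2}\}$ onto $\C\setminus[a_s,b_s]$. Denote its inverse by $q_s$, and put $c_s(z)=1+q_s(z)$.
\end{defn}
In these coordinates the Marchenko--Pastur equation reads
\begin{equation}\label{eq:g}
g_s(z):=\int\frac{d\mu_s(x)}{z-x}=\frac{q_s(z)}{1+q_s(z)},\qquad c_s(z)=\frac1{1-g_s(z)}\qquad(z\notin\Sigma_s).
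\end{equation}
The map $z_s$ sends $(0,s^{-1/2})$ onto $(b_s,\infty)$ and $(-s^{-1/2},0)$ onto $(-\infty,a_s)$, decreasingly in both cases. Thus $c_s$ is decreasing on each of these two half-lines.

\begin{defn}[Extremal curves]\label{def:curves}
In each of the following cases, let $q$ be the unique solution, in the stated range, of
\begin{equation}\label{eq:S}
S_\kappa(q):=\int_0^1\frac{du}{\{(1+q)u^{1-\kappa}-1\}^2}=s,
\end{equation}
and let the value of the curve be $z_s(q)$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Case & Curve & Time & $\kappa$ & Range of $q$\\
\midrule
U & $\Lambda_+(s)$ & $s>0$ & $\kappa_+$ & $(0,\infty)$\\
L1 & $\Lambda_-(s)$ & $s>1$ & $\kappa_-$ & $(-1,0)$\\
L2 & $\Lambda_-(s)$ & $0<s<1$ & $\kappa_+$ & $(-\infty,-1)$\\
\bottomrule
\end{tabular}
\end{center}
Set $\Lambda_-(1)=0$. Existence and uniqueness are checked in Lemma~\ref{lem:curves}.
\end{defn}

\begin{defn}[Posterior-driven policies]\label{def:bayes}
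Fix $\tau,\sigma>0$. The parameter is $\theta^\star\sim N(0,\tau^2I_d)$, independent of the candidates and seeds. The feedback is $Y_t=x_t\T\theta^\star+\epsilon_t$ with independent $N(0,\sigma^2)$ noise, and $\F_t$ contains observed variables only. The posterior is $N(m_t,C_t)$, where
\[
C_t=(\tau^{-2}I_d+\sigma^{-2}G_t)^{-1},\qquad m_t=\sigma^{-2}C_t\sum_{j\le t}x_jY_j
\]
\citep[Theorem~5.6]{MB2026}. For $\nu,\alpha\ge0$, the policy $\pi_{\nu,\alpha}$ draws a fresh $\zeta\sim N(0,I_d)$ in round $t+1$ and selects the first candidate that maximizes
\[
x\mapsto x\T(m_t+\nu C_t^{1/2}\zeta)+\alpha\sqrt d\,(x\T C_tx)^{1/2}.
\]
Greedy selection is $\pi_{0,0}$, Thompson sampling is $\pi_{1,0}$, and $\pi_{0,\alpha}$ is LinUCB with confidence radius $\alpha\sqrt d$.
\end{defn}

\begin{defn}[Characteristic function]\label{def:psi}
Let $v(s)$ and $w(s)$ be the integrals of $(\tau^{-2}+\sigma^{-2}x)^{-1}$ and of its square against $\mu_s$. Put
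\[
\omega(s)=1-\frac{v(s)}{\tau^2},\qquad
D(s)=\tau^2\omega(s)+\nu^2v(s)+\frac{\alpha^2w(s)}{2v(s)},\qquad
B(s)=\frac{\beta_K\tau^2}{D(s)}.
\]
For $|q|\le\gamma^{-1/2}$, let $\varphi(s,q)$ and $\psi(s,q)$ be the functions, continuous on $0\le s\le\gamma$, that solve
\begin{equation}\label{eq:system}
\partial_s\varphi=\frac{q\,\omega'}{(1+q\omega)^2}\,\psi,\qquad
\partial_s\psi=-(1+q)B\,\varphi,\qquad \varphi(0,q)=0,\quad\psi(0,q)=1 .
\end{equation}
\end{defn}
The function $\omega$ is the fraction of prior variance that has been learned. It is the inverse of the map $\omega\mapsto\omega+(\sigma^2/\tau^2)\,\omega/(1-\omega)$ on $[0,1)$. For Thompson sampling $B=\beta_K$, and for greedy selection $B=\beta_K/\omega$. Lemma~\ref{lem:identities} shows that \eqref{eq:system} has a unique solution, analytic in $q$.

\section{Main results}\label{sec:main}
We state the general equation first and then its two applications.

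\subsection{A transport equation for outliers}
Call $f:[0,\gamma]\times\R\to\R$ an \emph{exterior test function} if it is smooth and its support is a compact subset of $\{(s,\lambda):\lambda\notin\Sigma_s\}$.

\begin{thm}[Outlier transport]\label{thm:transport}
For every sequence of policies and every exterior test function $f$,
\[
\max_{t\le n}\left|\tr f(t/d,G_t)-\frac1d\sum_{j=0}^{t-1}
\tr\bigl\{\partial_sf(j/d,G_j)+V_j\,(c\,\partial_\lambda f)(j/d,G_j)\bigr\}\right|\pto0,
\]
where $(c\,\partial_\lambda f)(s,\lambda)=c_s(\lambda)\,\partial_\lambda f(s,\lambda)$, taken to be zero off the support of $f$.
\end{thm}
The traces are not divided by $d$, so the theorem resolves individual eigenvalues.

\subsection{The extreme eigenvalues over all policies}
\begin{thm}[Adaptive Bai--Yin law]\label{thm:extreme}
Under Definitions~\ref{def:design}--\ref{def:curves}, the following statements hold.
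\begin{enumerate}
\item For every sequence of policies and every $\eps>0$,
\[
\PP\bigl\{\Lambda_-(\gamma)-\eps\le\lambda_-(G_n)\le\lambda_+(G_n)\le\Lambda_+(\gamma)+\eps\bigr\}\to1 .
\]
\item Let $u_t^\pm$ be a unit eigenvector for $\lambda_\pm(G_t)$. Selecting the candidate that maximizes $|x\T u_t^+|$ gives $\lambda_+(G_n)\pto\Lambda_+(\gamma)$. Selecting the candidate that minimizes $|x\T u_t^-|$ if $\gamma\ge1$, or maximizes it if $\gamma<1$, gives $\lambda_-(G_n)\pto\Lambda_-(\gamma)$.
\item The constants that are limits in probability of $\lambda_+(G_n)$ under some sequence of policies form the interval $[b_\gamma,\Lambda_+(\gamma)]$. For $\lambda_-(G_n)$ they form the interval $[\Lambda_-(\gamma),a_\gamma]$.
\end{enumerate}
Moreover $\Lambda_+(\gamma)>b_\gamma$ for all $\gamma>0$, and $0<\Lambda_-(\gamma)<a_\gamma$ for all $\gamma\ne1$.
\end{thm}
At $\kappa=1$, equation \eqref{eq:S} gives $q=\pm\gamma^{-1/2}$ and hence the classical limits $(1\pm\sqrt\gamma)^2$. For two candidates, $\kappa_\pm=1\pm2/\pi$. Thus two candidates can produce an outlier at every horizon, although every linear-score rule with $K=2$ yields an exactly Wishart matrix \citep[Corollary~5.5]{MB2026}. Expanding \eqref{eq:S} at $q=\pm\infty$ and at $q=-1$ gives
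\[
\Lambda_\pm(\gamma)=1\pm\frac{2\kappa_+\sqrt\gamma}{\sqrt{2\kappa_+-1}}+O(\gamma)\quad(\gamma\downarrow0),\qquad
\Lambda_-(\gamma)\sim\kappa_-(2-\kappa_-)\,a_\gamma\quad(\gamma\downarrow1).
\]

\subsection{Thompson sampling, greedy selection and LinUCB}
\begin{thm}[All outliers of posterior-driven policies]\label{thm:bandit}
Under Definitions~\ref{def:bayes} and~\ref{def:psi}, the function $\psi(\gamma,\cdot)$ has finitely many zeros in the disc $|q|<\gamma^{-1/2}$. They are real and simple, and none lies in $[-1,0]$. List them as
\[
q^-_{N_-}<\dots<q^-_1<-1,\qquad 0<q^+_1<\dots<q^+_{N_+}.
\]
Under the policy $\pi_{\nu,\alpha}$ the following statements hold.
\begin{enumerate}
\item \textup{(Eigenvalues.)} For each fixed $j\ge1$,
\[
\lambda_j(G_n)\pto\begin{cases}z_\gamma(q_j^+),&j\le N_+,\\ b_\gamma,&j>N_+,\end{cases}
\qquad
\lambda_{(n\wedge d)+1-j}(G_n)\pto\begin{cases}z_\gamma(q_j^-),&j\le N_-,\\ a_\gamma,&j>N_-.\end{cases}
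\]
\item \textup{(Eigenvectors.)} A unit eigenvector $u$ for the outlier attached to a zero $q$ satisfies
\begin{equation}\label{eq:overlap}
\frac{(u\T\theta^\star)^2}{\|\theta^\star\|^2}\pto(\gamma-q^{-2})\,\frac{\varphi(\gamma,q)}{\partial_q\psi(\gamma,q)}>0 .
\end{equation}
For the eigenvector of $\lambda_j(G_n)$ with fixed $j>N_+$, the limit is zero.
\item \textup{(Thresholds.)} $N_\pm$ equals the number of zeros of $s\mapsto\psi(s,\pm\gamma^{-1/2})$ in $(0,\gamma)$.
\end{enumerate}
\end{thm}
Part (c) decides whether outliers exist by integrating one linear equation. For comparison, suppose formally that $\omega$ jumps to one at time zero, so that the parameter is known from the start, and that $B=\beta_K$. Then $\varphi=q/(1+q)$ and $\psi=1-q\beta_Ks$, and the formulas reduce to the fixed-direction result of \citet[Theorem~6.1]{MB2026}.

\section{Multiple transitions and the limits of directional information}\label{sec:transitions}
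A fixed direction gives at most one outlier, which lies above the bulk and persists once it has appeared. Each of these three properties can fail for a policy that learns.

\begin{cor}[Outlier counts]\label{cor:cascade}
Fix $\sigma,\tau>0$.
\begin{enumerate}
\item For Thompson sampling with $K\ge3$, one has $N_+=N_-=0$ for all sufficiently small $\gamma$, and $N_+=1$, $N_-=0$ for all sufficiently large $\gamma$.
\item For Thompson sampling with $\gamma$ fixed, $N_+\to\infty$ as $K\to\infty$. If $\gamma<1$, then also $N_-\to\infty$.
\item For greedy selection, suppose that $2\sqrt{\beta_K}$ is not a zero of the Bessel function $J_0$. For all sufficiently small $\gamma$, both $N_+$ and $N_-$ equal the number of zeros of $J_0$ in $(0,2\sqrt{\beta_K})$.
\end{enumerate}
\end{cor}
By (a) and (b), for large $K$ the number of outliers of Thompson sampling rises from zero to a large value and then falls to one. In (c), the first zero of $J_0$ corresponds to $\beta_K\approx1.446$. Numerically $\beta_8\approx1.40$ and $\beta_9\approx1.56$. Greedy selection among nine arms therefore has outliers on both sides at arbitrarily short proportional horizons, while among eight arms it has none there.

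\begin{prop}[Replaying the directions removes the lower outliers]\label{prop:replay}
Let $\gamma<1$, and let $(u_1,\dots,u_n)$ be any random sequence of unit vectors independent of all candidates. If $x_t$ maximizes $x\T u_t$ in round $t$, then $\lambda_-(G_n)\pto a_\gamma$.
\end{prop}
Take a run of Thompson sampling or greedy selection with $N_-\ge1$, record its score directions, and apply them to fresh candidates. The two experiments use identical directions, and only the first has an outlier below the bulk. \citet{MB2026} showed that the overlap of the directions with a reference vector does not determine the outliers. Proposition~\ref{prop:replay} shows that no statistic of the directions alone does so.

\section{Discussion}\label{sec:discussion}
Adaptive selection leaves the bulk of a Gaussian design unchanged but can move its extreme eigenvalues by a constant. Theorem~\ref{thm:extreme} gives that constant. For example, when $\gamma>1$ the largest posterior variance under any policy is asymptotically at most $\{\tau^{-2}+\sigma^{-2}\Lambda_-(\gamma)\}^{-1}$, and this bound is attained. The standard algorithms do not approach the worst case. They have $N_-=0$ for $\gamma\ge1$, so their smallest eigenvalue has the same limit as that of an independent design.

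The results are first-order limits for fixed $K$ and isotropic Gaussian candidates. In Corollary~\ref{cor:cascade}, the limits in $K$ and $\gamma$ are taken after the limit in $d$. We do not obtain fluctuations of the outliers or the law of the eigenvalues at the edge. Theorems~\ref{thm:transport} and~\ref{thm:extreme} allow arbitrary feedback, whereas Theorem~\ref{thm:bandit} uses a correctly specified Gaussian prior and noise.

\appendix
\section{Preliminary estimates}\label{app:prelim}
Fix a sequence of policies. We write \emph{w.h.p.} for ``with probability tending to one''. Let $\mu_{G}$ be the empirical spectral distribution of $G$, and $W_1$ the Wasserstein distance. We use the following known facts.
\begin{itemize}
\item For fixed $s>0$ and any policies, $\E W_1(\mu_{G_{\lfloor sd\rfloor}},\mu_s)\to0$ \citep[Theorem~5.2]{MB2026}.
\item Let $Z$ be a $d\times t$ matrix of independent $N(0,1/d)$ entries, and $s=t/d$. With probability at least $1-2e^{-d\delta^2/2}$, its $t\wedge d$ singular values lie within $\delta$ of $[\sqrt{a_s},\sqrt{b_s}]$ \citep{DS2001}.
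\item If $\PP(Z\in\mathcal A)\ge1/2$, then the Frobenius distance from $Z$ to $\mathcal A$ exceeds $r$ with probability at most $e^{-dr^2/2}$ \citep{Ledoux2001}.
\item The Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance \citep{Bhatia1997}.
\end{itemize}

\begin{lem}\label{lem:apriori}
The following statements hold.
\begin{enumerate}
\item Let $Q$ and $u$ be an $\F_t$-measurable complex matrix and vector, and $x=x_{t+1}$. For each $p\ge2$, the conditional $L^p$ norms of $x\T Qx-d^{-1}\tr Q$ and of $u\T x$ are at most $C_pd^{-1/2}\|Q\|_\op$ and $C_pd^{-1/2}\|u\|$. Hence polynomially many such forms, with $Q$ and $u$ bounded, are w.h.p.\ all at most $d^{-0.45}$ in modulus.
\item There are deterministic $\delta_d\to0$ such that w.h.p.\ $\max_{t\le n}W_1(\mu_{G_t},\mu_{t/d})\le\delta_d$.
\item For each $\delta>0$, w.h.p.\ for all $1\le t\le n$, with $s=t/d$,
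\begin{equation}\label{eq:budget}
\sum_{i\le t\wedge d}\Bigl\{\dist\bigl(\sqrt{\lambda_i(G_t)},[\sqrt{a_s},\sqrt{b_s}]\bigr)-\delta\Bigr\}_+^2\le2s\log K+\delta^2 .
\end{equation}
In particular, for each $\eps>0$ there is a constant $L$ such that w.h.p., for all $t\le n$, $\|G_t\|_\op\le L$ and at most $L$ eigenvalues of $G_t$ are farther than $\eps$ from $\Sigma_{t/d}$.
\item If $\gamma<1$, there is $\ell\in(0,a_\gamma)$ such that w.h.p.\ $\lambda_-(G_t)\ge\ell$ for all $1\le t\le n$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $\F_t$, the vector $x_{t+1}$ is one of $K$ Gaussian vectors, so its law is at most $K$ times $N(0,I_d/d)$. Part (a) follows from Gaussian moment bounds and Markov's inequality. In particular, w.h.p.\ $\|x_t\|^2\le2$ for all $t\le n$. Ordered eigenvalues increase with $t$, so on this event $W_1(\mu_{G_t},\mu_{G_{t'}})\le2|t-t'|/d$. Part (b) now follows from convergence on finite grids of times.

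The matrix $X_t$ is one of $K^t$ matrices, each distributed as $Z$. Its law is therefore at most $K^t$ times that of $Z$. Let $\mathcal A$ be the set of matrices whose singular values lie within $\delta$ of $[\sqrt{a_s},\sqrt{b_s}]$, and let $r^2=2s\log K+\delta^2$. For large $d$, the distance from $X_t$ to $\mathcal A$ exceeds $r$ with probability at most $K^te^{-dr^2/2}=e^{-d\delta^2/2}$. A union bound over $t$ and the singular value inequality give (c).

For (d), note that $\lambda_-(G_t)\ge\lambda_-(G_n)$ when $t\le n<d$. Take a $(\delta/\sqrt L)$-net of the unit sphere of $\R^n$ with at most $(3\sqrt L/\delta)^n$ points. If $\|G_n\|_\op\le L$ and $\lambda_-(G_n)\le\delta^2$, some net point $u$ has $\|X_nu\|\le2\delta$. Since $\PP(\|Zu\|\le2\delta)\le(2\sqrt e\,\delta)^d$, this event has probability at most $(3K\sqrt L/\delta)^n(2\sqrt e\,\delta)^d$. For small $\delta$ this tends to zero, because $\gamma<1$.
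\end{proof}

\begin{lem}\label{lem:curves}
Allow any $\kappa>1$ in cases \textup{U} and \textup{L2}, and any $\kappa\in(0,1)$ in case \textup{L1}. Then \eqref{eq:S} has a unique solution in the stated range. The resulting curve $\Lambda$ is smooth and satisfies
\begin{equation}\label{eq:ode}
\Lambda'(s)=\kappa\,c_s(\Lambda(s)).
\end{equation}
In case \textup{U}, $\Lambda(s)>b_s$. In the other cases, $0<\Lambda(s)<a_s$. Finally, $\Lambda(0+)=1$ in cases \textup{U} and \textup{L2}, and $\Lambda(1+)=0$ in case \textup{L1}.
\end{lem}

\begin{proof}
In each case $(1+q)u^{1-\kappa}-1$ has the sign of $q$, and its modulus exceeds $|q|$ for $0<u<1$. Hence $S_\kappa'\ne0$ and $S_\kappa(q)<q^{-2}$. The limits of $S_\kappa$ at $q=0$, $q=-1$ and $|q|=\infty$ are $\infty$, $1$ and $0$. So there is a unique solution $q(s)$, it is smooth, and $|q(s)|<s^{-1/2}$. Thus $q(s)=q_s(\Lambda(s))$, which places $\Lambda(s)$ above $b_s$ or below $a_s$ according to the sign of $q$.

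The integrand $k$ in \eqref{eq:S} is bounded and satisfies $u\,\partial_uk=(1-\kappa)(1+q)\,\partial_qk$. Integrating $\partial_u(uk)$ over $(0,1)$ gives
\[
S_\kappa(q)+(1-\kappa)(1+q)S_\kappa'(q)=q^{-2}.
\]
Therefore $\Lambda'=1+q+(s-q^{-2})/S_\kappa'(q)=\kappa(1+q)$, which is \eqref{eq:ode}.

As $s\downarrow0$ we have $|q|\to\infty$ and $|sq|<1/|q|$, so $\Lambda=1+s+1/q+sq\to1$. In case L1, $q\to-1$ as $s\downarrow1$, so $\Lambda\to0$, and $\Lambda>0$ afterwards because $\Lambda'>0$. In case L2, $s<q^{-2}<1/|q|$, so both factors in \eqref{eq:z} are negative and $\Lambda>0$.
\end{proof}

\begin{lem}\label{lem:identities}
Put $\lambda=\sigma^2/\tau^2$.
\begin{enumerate}
\item The function $\omega$ satisfies $s=\omega+\lambda\omega/(1-\omega)$. In particular it is smooth on $[0,\infty)$, $\omega(0)=0$, $\omega'>0$, and $\omega(s)<\min(1,s)\le\sqrt s$ for $s>0$.
\item For nonreal $q$ with $|q|<s^{-1/2}$, let $I_k=\int\{\sigma^2/(\lambda+x)\}^k\{z_s(q)-x\}^{-1}d\mu_s(x)$. Then
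\begin{equation}\label{eq:source}
\frac{I_2+(1+q)I_1^2}{\tau^2(\sigma^2+v)}=\frac{q\,\omega'}{(1+q\omega)^2}.
\end{equation}
\item The system \eqref{eq:system} has a unique solution. It is analytic in $q$ on the disc $|q|<1/\omega(\gamma)$, which contains $\{|q|\le\gamma^{-1/2}\}$. For $q\in[-1,0]$ one has $\psi\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
Treat $\lambda>0$ as a variable. Let $h=\int(\lambda+x)^{-1}d\mu_s$ and $\eta=-q_s(-\lambda)$, so that $v=\sigma^2h$ and $w=-\sigma^4\partial_\lambda h$. By \eqref{eq:g}, $\eta=h/(1+h)$. The identity $z_s(-\eta)=-\lambda$ becomes
\[
\lambda=\frac1h-\frac s{1+h}.
\]
Hence $\omega=1-\lambda h=s\eta$, and (a) follows. Implicit differentiation gives $-\partial_\lambda h=h^2/(1-\omega\eta)$ and $\partial_sh=\partial_\lambda h/(1+h)$, that is,
\begin{equation}\label{eq:vw}
v^2=(1-\omega\eta)\,w,\qquad \omega'=\frac{w}{\tau^2(\sigma^2+v)}.
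\end{equation}

Write $g=q/(1+q)$ and $z=z_s(q)$. Then $z+\lambda=(q+\eta)(1+sq\eta)/(q\eta)$ and $g+h=(q+\eta)/\{(1+q)(1-\eta)\}$. Partial fractions give
\[
\int\frac{d\mu_s(x)}{(\lambda+x)(z-x)}=\frac{g+h}{z+\lambda}=\frac{gh}{1+sq\eta}.
\]
This identity and its derivative in $\lambda$ yield
\[
I_1=\frac{gv}{1+q\omega},\qquad I_2=\frac{gw(1+q\omega\eta)}{(1+q\omega)^2}.
\]
By \eqref{eq:vw}, $I_2+(1+q)I_1^2=qw/(1+q\omega)^2$, and \eqref{eq:source} follows.

The system \eqref{eq:system} is equivalent to the Volterra equation
\begin{equation}\label{eq:volterra}
\psi(s,q)=1-q(1+q)\int_0^sB(r)\int_0^r\frac{\omega'(u)\,\psi(u,q)}{\{1+q\omega(u)\}^2}\,du\,dr .
\end{equation}
Since $0\le B\omega\le\beta_K$, the $k$th power of the integral operator has norm at most $C^k/k!$ on $C[0,\gamma]$, locally uniformly in $|q|<1/\omega(\gamma)$. The Neumann series gives existence, uniqueness and analyticity. All its terms are nonnegative when $q\in[-1,0]$.
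\end{proof}

\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:transport}}
\begin{proof}
\textbf{Setup.}
Consider one round. Write $s=t/d$, $s'=s+1/d$, $x=x_{t+1}$ and $f_0=f(s',\cdot)$, and let $J$ be the support of $f_0$. By compactness there is $\eps>0$ such that $\dist(J,\Sigma_s)\ge4\eps$ for all $t<n$ and all large $d$. Let $U$ be the complex $\eps$-neighborhood of $J$.

Let $(\lambda_i,u_i)$ be the eigenpairs of $G_t$, and $w_i=(u_i\T x)^2$. Call $i$ \emph{outer} if $\dist(\lambda_i,\Sigma_s)>\eps$, and \emph{inner} otherwise. The matrix determinant lemma gives
\[
\frac{\det(z-G_{t+1})}{\det(z-G_t)}=A(z)-N(z),\qquad
A(z)=1-\sum_{i\text{ inner}}\frac{w_i}{z-\lambda_i},\quad
N(z)=\sum_{i\text{ outer}}\frac{w_i}{z-\lambda_i}.
\]
Put $W_t=\sum_{i\text{ outer}}w_i$. By Lemma~\ref{lem:apriori}(a,c), w.h.p.\ for all $t$ there are at most $L$ outer indices and $W_t\le Ld^{-0.9}$. There are also deterministic $\delta_d'\to0$ such that w.h.p., for all $t$,
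\begin{equation}\label{eq:A}
\sup_{z\in U}|A(z)-1/c_s(z)|\le\delta_d'.
\end{equation}
To see this, note that $1-A(z)=x\T Q(z)x$ for a bounded $\F_t$-measurable matrix $Q(z)$ that is Lipschitz in $z$. Lemma~\ref{lem:apriori}(a), applied on a $d^{-1}$-net of $U$, replaces it by $d^{-1}\tr Q(z)$. Let $\chi$ be a Lipschitz cutoff equal to one within $\eps$ of $\Sigma_s$ and to zero beyond distance $2\eps$. Then $d^{-1}\tr Q(z)=\int\chi(y)(z-y)^{-1}d\mu_{G_t}(y)+O(1/d)$. This is $g_s(z)+o(1)$ by Lemma~\ref{lem:apriori}(b), which proves \eqref{eq:A}.

On $U$, the function $|c_s|$ is bounded above and away from zero, uniformly in $t$. By \eqref{eq:A}, so is $|A|$.

\textbf{One rank-one update.}
Let $r=d^{-2/3}$, and take the union of the closed discs of radius $r$ centered at the outer eigenvalues. Outside this union and on its boundary, $|N|\le W_t/r=o(1)$. So neither $G_t$ nor $G_{t+1}$ has an eigenvalue in $J$ outside the discs.

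Let $\mathcal D$ be a connected component of the union that meets $J$. It lies in $U$, and its diameter and perimeter are $O(r)$. The function $A$ is analytic and nonzero on $\mathcal D$, and $|N/A|=o(1)$ on $\partial\mathcal D$. By the argument principle, $G_t$ and $G_{t+1}$ have equally many eigenvalues in $\mathcal D$, and the sums of these eigenvalues differ by
\[
-\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D}\log\Bigl(1-\frac{N(z)}{A(z)}\Bigr)dz
=\sum_{\lambda_i\in\mathcal D}\frac{w_i}{A(\lambda_i)}+O(W_t^2/r).
\]
On $\mathcal D\cap\R$, the function $f_0$ is within $O(r^2)$ of an affine function whose slope is within $O(r)$ of each $f_0'(\lambda_i)$. Sum over the at most $L$ components and use \eqref{eq:A}:
\[
\tr f_0(G_{t+1})-\tr f_0(G_t)=x\T(c_sf_0')(G_t)\,x+O\bigl\{r^2+W_t^2/r+(r+\delta_d')W_t\bigr\}.
\]
Replacing $f_0'$ by $\partial_\lambda f(s,\cdot)$ costs $O(W_t/d)$. Since only outer eigenvalues contribute, we also have
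\[
\tr f(s',G_t)-\tr f(s,G_t)=d^{-1}\tr\partial_sf(s,G_t)+O(d^{-2}).
\]

\textbf{Summation.}
We have $r^2+W_t^2/r=o(1/d)$. Let $E_t\in\F_t$ be the event that there are at most $L$ outer indices. Then $\E\sum_{t<n}W_t\mathbf 1_{E_t}\le KL\gamma$. The errors therefore sum in absolute value to $o_\PP(1)$.

On $E_t$, the matrix $Q_t=(c\,\partial_\lambda f)(s,G_t)$ has bounded rank and norm. By Lemma~\ref{lem:apriori}(a), the martingale differences $\mathbf 1_{E_t}\{x\T Q_tx-d^{-1}\tr V_tQ_t\}$ have variance $O(d^{-2})$. By Doob's inequality their partial sums are uniformly $o_\PP(1)$. Finally, $\tr f(0,G_0)=0$ because $0\in\Sigma_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:extreme}}
\begin{proof}
If $\gamma=1$, the bulk law gives $\lambda_-(G_n)\pto0$ for every policy. We treat cases U, L1 and L2 together. In case U put $\varsigma=1$ and $e(s)=b_s$. In the other cases put $\varsigma=-1$ and $e(s)=a_s$. Let $\kappa$ and $\Lambda$ be as in Definition~\ref{def:curves}. Let $s_*$ be the starting time of the curve, which is $1$ in case L1 and $0$ otherwise. The function $c_s$ is positive above $b_s$ in case U, positive below $a_s$ in case L1, and negative on $(0,a_s)$ in case L2. The strict inequalities in the theorem are part of Lemma~\ref{lem:curves}.

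\textbf{The bound for all policies.}
For a unit vector $u$, the variable $d(u\T x_{t+1})^2$ lies between the minimum and the maximum of $K$ independent $\chi_1^2$ variables. Hence
\begin{equation}\label{eq:Vbounds}
\kappa_-I_d\preceq V_t\preceq\kappa_+I_d .
\end{equation}
Fix $\eps>0$. We can choose $s_0\in(s_*,\gamma)$ so that, with $t_0=\lceil s_0d\rceil$, w.h.p.\ every nonzero eigenvalue $\lambda$ of $G_{t_0}$ satisfies $\varsigma\{\lambda-\Lambda(t_0/d)\}\le\eps$. In cases U and L2 this follows from \eqref{eq:budget} and $\Lambda(0+)=1$. In case L1 it follows from $\lambda\ge0$ and $\Lambda(1+)=0$.

Let $h$ be smooth and nondecreasing, equal to zero on $(-\infty,\eps]$ and to one on $[2\eps,\infty)$. Put
\[
f(s,\lambda)=h\bigl(\varsigma\{\lambda-\Lambda(s)\}\bigr)\chi_1(s)\chi_2(\lambda).
\]
Here $\chi_1$ is a smooth cutoff equal to one on $[s_0,\gamma]$ and to zero near $[0,s_*]$. The cutoff $\chi_2$ has compact support and equals one near $[0,L]$, except in case L2, where it equals one near $[\ell,L]$ and is supported in $(0,\infty)$. By Lemma~\ref{lem:curves}, $f$ is an exterior test function. By Lemma~\ref{lem:apriori}(c,d), w.h.p.\ the cutoffs equal one at all nonzero eigenvalues for $t_0\le t\le n$.

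For such $t$, the summand in Theorem~\ref{thm:transport} is, by \eqref{eq:ode},
\[
\sum_{i\le t\wedge d}h'\bigl(\varsigma\{\lambda_i-\Lambda(s)\}\bigr)\,
\varsigma\bigl\{(u_i\T V_tu_i)\,c_s(\lambda_i)-\kappa\,c_s(\Lambda(s))\bigr\}.
\]
Consider a term with $h'\ne0$. Since $c_s$ is decreasing,
\[
0<c_s(\lambda_i)\le c_s(\Lambda)\ \text{ in U},\qquad
c_s(\lambda_i)\ge c_s(\Lambda)>0\ \text{ in L1},\qquad
0>c_s(\lambda_i)\ge c_s(\Lambda)\ \text{ in L2}.
\]
In each case \eqref{eq:Vbounds} makes the term nonpositive. Apply Theorem~\ref{thm:transport} at times $t_0$ and $n$. Since w.h.p.\ $\tr f(t_0/d,G_{t_0})=0$, we obtain $\tr f(n/d,G_n)\le o_\PP(1)$. A nonzero eigenvalue with $\varsigma\{\lambda-\Lambda(n/d)\}\ge2\eps$ would contribute one to this trace. This proves (a).

\textbf{One step of the eigenvector policy.}
Fix $\eps>0$, with $\eps<\ell/2$ in case L2. Choose $s_0\in(s_*,\gamma)$ with $|\Lambda(s_0)-e(s_0)|<\eps/4$, and put $t_0=\lceil s_0d\rceil$. For $t\ge t_0$, let $\lambda$ and $\lambda'$ be the relevant extreme eigenvalues of $G_t$ and $G_{t+1}$. Put $y_t=\lambda+\varsigma\eps$.

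The mass that $\mu_s$ places within $\eps/4$ of $e(s)$ is bounded below for $s\in[s_0,\gamma]$. By Lemma~\ref{lem:apriori}(b), w.h.p.
\begin{equation}\label{eq:y}
\varsigma\{y_t-e(t/d)\}\ge\eps/2\qquad(t_0\le t\le n).
\end{equation}
Together with Lemma~\ref{lem:apriori}(d) in case L2, this puts $y_t$ at distance at least $\eps/2$ from both $\Sigma_{t/d}$ and the spectrum of $G_t$.

The law of $X_{t+1}$ is absolutely continuous. So almost surely the nonzero eigenvalues of $G_t$ are simple and all $w_i=(u_i\T x_{t+1})^2$ are positive. Let $i_0$ be the index of $\lambda$, and put
\[
\xi_t=w_{i_0},\qquad H(z)=1-\sum_{i\ne i_0}\frac{w_i}{z-\lambda_i}.
\]
The function $H$ is increasing between its poles, and the secular equation for $\lambda'$ reads
\[
\lambda'-\lambda=\xi_t/H(\lambda').
\]
By Lemma~\ref{lem:apriori}(a,b), w.h.p.\ and uniformly in $t$, $\xi_t=o(1)$ and
\[
H(y_t)=1-x_{t+1}\T(y_t-G_t)^{-1}x_{t+1}+o(1)=1/c_{t/d}(y_t)+o(1).
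\]
Here $|c_{t/d}(y_t)|$ is bounded above and away from zero. Interlacing now gives the following.
\begin{itemize}
\item In case U, $\lambda'>\lambda$. Either $\lambda'>y_t$, or $0<H(\lambda')\le H(y_t)$.
\item In case L1, $y_t<\lambda<\lambda'<\lambda_{d-1}(G_t)$, so $0<H(y_t)\le H(\lambda')$.
\item In case L2, $0<\lambda'<\lambda$. Either $\lambda'<y_t$, or $H(y_t)\le H(\lambda')<0$.
\end{itemize}
In every case $\varsigma(\lambda'-\lambda)\ge\min\{\eps,\varsigma\xi_t/H(y_t)\}$. Hence w.h.p., uniformly in $t_0\le t<n$,
\begin{equation}\label{eq:step}
\varsigma(y_{t+1}-y_t)\ge\xi_t\{\varsigma\,c_{t/d}(y_t)-o(1)\}.
\end{equation}

\textbf{Attainment.}
Under the policy in (b), the variables $d\xi_t$ are independent and identically distributed, with mean $\kappa$ and finite variance. By Kolmogorov's inequality and \eqref{eq:ode}, uniformly in $t_0\le t'<n$,
\begin{equation}\label{eq:lln}
\sum_{t'<t<n}\xi_t\,c_{t/d}(\Lambda(t/d))=\Lambda(\gamma)-\Lambda(t'/d)+o_\PP(1).
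\end{equation}
Let $t'$ be the last time in $[t_0,n]$ at which $\varsigma\{y_t-\Lambda(t/d)\}\ge0$. It exists by \eqref{eq:y} and the choice of $s_0$. For $t>t'$, the point $y_t$ lies between $e(t/d)$ and $\Lambda(t/d)$, so $\varsigma c_{t/d}(y_t)\ge\varsigma c_{t/d}(\Lambda(t/d))$. If $t'<n$, sum \eqref{eq:step} from $t'$ to $n-1$. The first term on the right is $o(1)$, and \eqref{eq:lln} handles the others. Whether or not $t'<n$, we obtain $\varsigma\{y_n-\Lambda(\gamma)\}\ge-o_\PP(1)$. Since $\eps$ is arbitrary, this and (a) prove (b).

\textbf{Intermediate values.}
Part (a) and the bulk law exclude limits outside the stated intervals. Now follow the policy in (b) with probability $p\in(0,1]$, independently in each round, and otherwise take the first candidate. Put $\kappa_p=1+p(\kappa-1)$. Then $V_t=I_d+(\kappa_p-1)u_{i_0}u_{i_0}\T$, and the $d\xi_t$ are independent and identically distributed with mean $\kappa_p$. Both arguments above apply with $\kappa_p$ in place of $\kappa$. The extreme eigenvalue therefore converges to the corresponding curve of Lemma~\ref{lem:curves}.

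The function $S_\kappa(q)$ is jointly continuous and strictly monotone in $q$. So this limit is continuous in $p$, and it tends to $e(\gamma)$ as $p\downarrow0$. The value $e(\gamma)$ is attained at $p=0$, where the design is Gaussian. This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bandit}}
Put $\bar m_t=m_t/(\tau\sqrt d)$. By Lemma~\ref{lem:apriori}(b), $d^{-1}\tr C_t-v(t/d)$ and $d^{-1}\tr C_t^2-w(t/d)$ tend to zero in probability, uniformly in $t\le n$. As in \citet{SZB2026},
\[
\|\bar m_t\|^2+\frac{\tr C_t}{\tau^2d}=\E\Bigl(\frac{\|\theta^\star\|^2}{\tau^2d}\Bigm|\F_t\Bigr)
\]
is a martingale with mean one and variance at most $2/d$. Doob's inequality gives
\begin{equation}\label{eq:norm}
\max_{t\le n}\bigl|\|\bar m_t\|^2-\omega(t/d)\bigr|\pto0 .
\end{equation}

\begin{lem}\label{lem:V}
Under $\pi_{\nu,\alpha}$, for fixed $s>0$ and $t=\lfloor sd\rfloor$,
\[
\|V_t-I_d-B(s)\bar m_t\bar m_t\T\|_\op\pto0 .
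\]
\end{lem}

\begin{proof}
The matrix $V_t$ is a function of $(m_t,C_t)$. By a subsequence argument, it suffices to consider deterministic sequences $m$, $C$ and unit vectors $u$ such that $0\prec C\preceq\tau^2I_d$ and
\[
\|m\|^2/d\to\tau^2\omega,\quad \tr C/d\to v,\quad \tr C^2/d\to w,\quad u\T m/\sqrt d\to r,
\]
and to show that $u\T Vu\to1+\beta_Kr^2/D$.

Put $h=(m+\nu C^{1/2}\zeta)/\sqrt d$. Then $\|h\|^2\to\tau^2\omega+\nu^2v$ and $u\T h\to r$ in probability. Condition on $\zeta$. Up to a constant common to all candidates, a candidate $y/\sqrt d$ with $y\sim N(0,I_d)$ has score
\[
h\T y+\alpha\,\frac{y\T Cy-\tr C}{2\sqrt{\tr C}}+o_\PP(1).
\]
By Lyapunov's theorem, the second term converges in law to $N(0,\alpha^2w/(2v))$. Resampling the projection of $y$ onto the span of $h$ and $u$ changes $y\T Cy$ by $O_\PP(1)$ and makes it independent of $(h\T y,u\T y)$. Hence the $K$ pairs consisting of the centered score and $u\T y$ converge jointly to
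\[
\bigl(\sqrt D\,Z_a,\ rD^{-1/2}Z_a+(1-r^2/D)^{1/2}Z_a'\bigr),\qquad a\le K,
\]
with independent standard normal $Z_a,Z_a'$. The limiting scores have no ties. The selected value of $(u\T y)^2$ is at most the sum over the candidates, so it is uniformly integrable. Its expectation therefore tends to $(1+\beta_K)r^2/D+1-r^2/D$.
\end{proof}

\begin{lem}\label{lem:riccati}
Let $q$ be nonreal with $|q|<\gamma^{-1/2}$. Then $\psi(\gamma,q)\ne0$, and under $\pi_{\nu,\alpha}$,
\[
\bar m_n\T\{z_\gamma(q)-G_n\}^{-1}\bar m_n\pto\frac{\varphi(\gamma,q)}{\psi(\gamma,q)} .
\]
\end{lem}

\begin{proof}
Put $R_t=\{z_{t/d}(q)-G_t\}^{-1}$ and $F_t=\bar m_t\T R_t\bar m_t$. For $s\le\gamma$ we have $|\operatorname{Im}z_s(q)|\ge|\operatorname{Im}q|(|q|^{-2}-\gamma)$, so the matrices $R_t$ are bounded by a constant. Stop at the first $t$ with $\|\bar m_t\|>2$ or $W_1(\mu_{G_t},\mu_{t/d})>\delta_d$. By \eqref{eq:norm} and Lemma~\ref{lem:apriori}(b), w.h.p.\ there is no stop by time $n$. In the next step, $O(\cdot)$ and $o(\cdot)$ refer to every conditional $L^p$ norm given $\F_t$, uniformly before the stop.

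\textbf{One-step expansion.}
Write $x=x_{t+1}$, and drop the index $t$ from $\bar m$, $C$ and $R$. The Gaussian posterior update is
\[
\bar m_{t+1}=\bar m+d^{-1/2}\xi k,\qquad
k=\frac{Cx}{\tau(\sigma^2+x\T Cx)^{1/2}},\qquad
\xi=\frac{Y_{t+1}-x\T m_t}{(\sigma^2+x\T Cx)^{1/2}}.
\]
Given $\F_t$, the new seed and candidates are independent of $\theta^\star$. Hence $\xi$ is standard normal and independent of $(\F_t,x)$.

Let $\tilde R=\{z_{(t+1)/d}(q)-G_t\}^{-1}=R-(1+q)R^2/d+O(d^{-2})$. The Sherman--Morrison formula gives
\[
R_{t+1}=\tilde R+\vartheta\,\tilde Rxx\T\tilde R,\qquad \vartheta=\frac1{1-x\T\tilde Rx}=1+x\T R_{t+1}x .
\]
The last expression shows that $\vartheta=O(1)$. By Lemma~\ref{lem:apriori}(a) and \eqref{eq:g}, $x\T\tilde Rx=q/(1+q)+o(1)$. Thus $\vartheta=1+q+o(1)$. Now
\[
F_{t+1}-F_t=\bar m\T(R_{t+1}-R)\bar m+2d^{-1/2}\xi\,k\T R_{t+1}\bar m+d^{-1}\xi^2\,k\T R_{t+1}k .
\]
Since $x\T R\bar m=O(d^{-1/2})$, the first term equals
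\[
(1+q)\bigl\{(x\T R\bar m)^2-\bar m\T R^2\bar m/d\bigr\}+o(1/d).
\]
The second term has conditional mean zero. It is $O(1/d)$, because
\[
x\T CR_{t+1}\bar m=x\T C\tilde R\bar m+\vartheta\,(x\T C\tilde Rx)(x\T\tilde R\bar m)=O(d^{-1/2}).
\]
In the third term, Lemma~\ref{lem:apriori}(a) and the definition of the stop give
\[
k\T R_{t+1}k=\frac{x\T C\tilde RCx+\vartheta\,(x\T C\tilde Rx)^2}{\tau^2(\sigma^2+x\T Cx)}
=\frac{I_2+(1+q)I_1^2}{\tau^2(\sigma^2+v)}+o(1).
\]
Therefore $F_{t+1}-F_t=O(1/d)$. By \eqref{eq:source}, with $\omega$ and $\omega'$ evaluated at $t/d$,
\begin{equation}\label{eq:drift}
d\,\E(F_{t+1}-F_t\mid\F_t)=(1+q)\,\bar m\T R(V_t-I_d)R\bar m+\frac{q\,\omega'}{(1+q\omega)^2}+o(1).
\end{equation}

\textbf{The limit.}
The martingale part of the stopped process tends to zero uniformly, and its drift has increments bounded by a constant times $1/d$. Hence the processes $s\mapsto F_{\lfloor sd\rfloor}$ are tight, with continuous limits. Fix $s_0>0$. By Lemma~\ref{lem:V}, \eqref{eq:Vbounds} and bounded convergence, replacing $\bar m\T R(V_t-I_d)R\bar m$ by $B(s)F_t^2$ in \eqref{eq:drift} causes an error whose absolute integral over $[s_0,\gamma]$ is $o_\PP(1)$. So every subsequential limit $F$ almost surely solves the Riccati equation
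\[
F'=(1+q)BF^2+\frac{q\,\omega'}{(1+q\omega)^2}\qquad\text{on }(0,\gamma].
\]
By \eqref{eq:norm}, $|F|$ is at most a constant times $\omega$, so $BF$ is bounded. The functions $\tilde\psi(s)=\exp\{-(1+q)\int_0^sBF\}$ and $\tilde\varphi=F\tilde\psi$ then solve \eqref{eq:system}. By uniqueness, $\psi=\tilde\psi\ne0$ and $F=\varphi/\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
\textbf{The spectral measure of the posterior mean.}
Fix $s\in(0,\gamma]$, put $t=\lfloor sd\rfloor$, and apply Lemma~\ref{lem:riccati} with horizon $s$. The measures $\sum_i(u_i\T\bar m_t)^2\delta_{\lambda_i(G_t)}$ have bounded mass and support w.h.p., and their Stieltjes transforms converge at every nonreal point. They therefore converge weakly in probability to a deterministic measure $\rho_s$, with
\begin{equation}\label{eq:rho}
\int\frac{d\rho_s(x)}{z_s(q)-x}=\frac{\varphi(s,q)}{\psi(s,q)}.
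\end{equation}
The functions $\varphi(s,\cdot)$ and $\psi(s,\cdot)$ have no common zero, because \eqref{eq:system} is linear and regular for $s>0$. An isolated pole of the Stieltjes transform of a positive measure is real and simple, with positive residue. Also $\psi(s,0)=1$. Hence the zeros of $\psi(s,\cdot)$ in $|q|<s^{-1/2}$ are real and simple. By Lemma~\ref{lem:identities}(c), there are finitely many and they avoid $[-1,0]$.

By Stieltjes inversion, the restriction of $\rho_s$ to $\R\setminus[a_s,b_s]$ consists of one atom at $z_s(q)$ for each zero $q$, with mass
\begin{equation}\label{eq:mass}
p(s,q)=(s-q^{-2})\,\frac{\varphi(s,q)}{\partial_q\psi(s,q)}>0 .
\end{equation}
By the implicit function theorem and \eqref{eq:system}, each zero moves with velocity
\begin{equation}\label{eq:velocity}
\frac{dq}{ds}=-\frac{\partial_s\psi}{\partial_q\psi}=\frac{(1+q)\,B(s)\,p(s,q)}{s-q^{-2}}.
\end{equation}

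\textbf{Eigenvalues.}
An atom of $\rho_\gamma$ forces at least one eigenvalue nearby. We must show that there is exactly one, and that there are no other outliers. Let $h$ be smooth with compact support in $(-\gamma^{-1/2},\gamma^{-1/2})\setminus\{-1,0\}$. Put $f(s,\lambda)=h(q_s(\lambda))$ for $\lambda\notin[a_s,b_s]$, and $f=0$ otherwise. For $s<1$ the point $\lambda=0$ corresponds to $q=-1$, so $f$ is an exterior test function.

Differentiating $f(s,z_s(q))=h(q)$ in $s$ gives $\partial_sf+c\,\partial_\lambda f=0$. Theorem~\ref{thm:transport} therefore yields
\[
\tr f(\gamma,G_n)=\frac1d\sum_{t<n}\tr\bigl\{(V_t-I_d)\,(c\,\partial_\lambda f)(t/d,G_t)\bigr\}+o_\PP(1).
\]
By Lemma~\ref{lem:apriori}(c), w.h.p.\ the matrices $(c\,\partial_\lambda f)(t/d,G_t)$ have uniformly bounded rank and norm. The summands are thus bounded, and the operator norm estimate of Lemma~\ref{lem:V} applies to them. By bounded convergence,
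\[
\tr f(\gamma,G_n)\pto\int_0^\gamma B(s)\int c_s\,\partial_\lambda f(s,\cdot)\,d\rho_s\,ds .
\]
At $\lambda=z_s(q)$ we have $c_s\,\partial_\lambda f=(1+q)h'(q)/(s-q^{-2})$. By \eqref{eq:mass} and \eqref{eq:velocity}, the integrand in $s$ equals
\[
\sum_{q:\,\psi(s,q)=0}h'(q)\frac{dq}{ds}=\frac d{ds}\sum_{q:\,\psi(s,q)=0}h(q).
\]
Since $\psi(0,\cdot)=1$, there are no zeros in the support of $h$ for small $s$. Thus
\[
\tr f(\gamma,G_n)\pto\sum_{q:\,\psi(\gamma,q)=0}f(\gamma,z_\gamma(q)).
\]
Every smooth function with compact support in $\R\setminus\Sigma_\gamma$ arises as $f(\gamma,\cdot)$. So w.h.p.\ each small neighborhood of a point $z_\gamma(q_j^\pm)$ contains exactly one eigenvalue. By the norm bound, all other eigenvalues are within $o_\PP(1)$ of $\Sigma_\gamma$. If $\gamma<1$, Lemma~\ref{lem:apriori}(d) excludes nonzero eigenvalues near zero. The bulk law supplies unboundedly many eigenvalues near each edge. This proves (a).

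\textbf{Eigenvectors.}
For an $\F_n$-measurable unit vector $u$, the variable $u\T(\theta^\star-m_n)$ is conditionally centered with variance at most $\tau^2$. Hence $(u\T\theta^\star)^2/\|\theta^\star\|^2=(u\T\bar m_n)^2+o_\PP(1)$. Each outlier is isolated, so $(u\T\bar m_n)^2$ converges to the mass \eqref{eq:mass}. This proves \eqref{eq:overlap}.

For $j>N_+$, it suffices to show that $\rho_\gamma$ has no atom at $b_\gamma$. Since $z_\gamma(q)-b_\gamma=(1-\sqrt\gamma\,q)^2/q$, equation \eqref{eq:rho} shows that an atom requires a multiple zero of $\psi(\gamma,\cdot)$ at $\gamma^{-1/2}$. For $q>0$ put $\hat\varphi=(1+q)^2\varphi/q$. Then $\partial_s\hat\varphi=k_1\psi$ and $\partial_s\psi=-k_2\hat\varphi$, where
\[
k_1=\omega'\Bigl(\frac{1+q}{1+q\omega}\Bigr)^2,\qquad k_2=\frac{qB}{1+q}.
\]
We have $\partial_qk_1>0$, because $\omega<1$, and $\partial_qk_2\ge0$. Differentiating in $s$ and integrating gives
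\[
(\psi\,\partial_q\hat\varphi-\hat\varphi\,\partial_q\psi)(\gamma,q)=\int_0^\gamma(\psi^2\,\partial_qk_1+\hat\varphi^2\,\partial_qk_2)\,ds>0 .
\]
So $\psi$ and $\partial_q\psi$ cannot vanish together at $(\gamma,\gamma^{-1/2})$. This proves (b).

\textbf{Thresholds.}
Consider the zeros of $\psi$ in the rectangle $0\le s\le\gamma$, $0\le q\le\gamma^{-1/2}$, with the corner $(\gamma,\gamma^{-1/2})$ removed. They satisfy $q<s^{-1/2}$. Suppose $\beta_K>0$, since otherwise $\psi\equiv1$. By \eqref{eq:velocity}, the zero set is locally the graph of a strictly decreasing function of $s$. It stays away from the sides $s=0$ and $q=0$, where $\psi=1$.

Each zero on the side $s=\gamma$, followed backward, therefore reaches the side $q=\gamma^{-1/2}$ at a time in $(0,\gamma)$. Each zero on that side, followed forward, reaches $s=\gamma$. Distinct curves do not meet, by local uniqueness. This bijection gives the formula for $N_+$.

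For $\gamma<1$, the same argument applies on $-\gamma^{-1/2}\le q\le-1$, where the zeros are strictly increasing and $\psi(s,-1)=1$. For $\gamma\ge1$, both $N_-$ and the number of zeros of $\psi(\cdot,-\gamma^{-1/2})$ vanish by Lemma~\ref{lem:identities}(c). This proves (c).
\end{proof}

\section{Proofs of the transition results}\label{app:transitions}

\subsection{Proof of Corollary~\ref{cor:cascade}}
\begin{proof}
Let $q=\pm\gamma^{-1/2}$, with the minus sign only when $\gamma<1$. Then $q(1+q)>0$.

\textbf{Thompson sampling.}
Put $P=(1+q\omega)^2/\omega'$. The system \eqref{eq:system} becomes the regular Sturm--Liouville equation
\[
(P\varphi')'+q(1+q)\beta_K\varphi=0,\qquad\varphi(0)=0,\qquad P\varphi'=q\psi .
\]
Both coefficients are positive, so the Pr\"ufer angle is strictly increasing. By Sturm's oscillation theorem \citep[Chapter~5]{Teschl2012}, the number of zeros of $\varphi'$ in $(0,\gamma)$ is the number of negative eigenvalues of the Dirichlet--Neumann problem. By Theorem~\ref{thm:bandit}(c), $N_\pm$ is therefore the largest dimension of a subspace on which the form
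\[
\mathcal E(y)=\int_0^\gamma\bigl\{P\,y'^2-q(1+q)\beta_K\,y^2\bigr\}ds,\qquad y\in H^1(0,\gamma),\quad y(0)=0,
\]
is negative definite. Part (b) follows, because $P$ does not depend on $K$ and $\beta_K\to\infty$.

As $\gamma\downarrow0$, the function $P$ stays bounded below, since $|q\omega|\le\sqrt\gamma$. Also $\int y^2\le\gamma^2\int y'^2$ and $q(1+q)\gamma^2\to0$. Hence $\mathcal E\ge0$ for small $\gamma$.

Now let $\gamma\to\infty$ with $q=\gamma^{-1/2}$. For $y(s)=\min(s,1)$ we have $\mathcal E(y)\le O(1)-q\beta_K(\gamma-1)<0$, so $N_+\ge1$. With $\lambda=\sigma^2/\tau^2$, Lemma~\ref{lem:identities}(a) gives $s\le(1+\lambda)/(1-\omega)$ and
\[
P\ge\frac1{\omega'}\ge\frac{\lambda}{(1-\omega)^2}\ge\frac{\lambda s^2}{(1+\lambda)^2}.
\]
If $y(\gamma)=0$, then $\int y^2=-2\int s\,yy'$, so $\int y^2\le4\int s^2y'^2$. Since $q(1+q)\to0$, the form is eventually nonnegative on this subspace of codimension one. Thus $N_+\le1$, and (a) follows.

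\textbf{Greedy selection.}
Put $\Psi_\gamma(r)=\psi(\gamma r,q)$ for $0\le r\le1$, and use \eqref{eq:volterra} with $B=\beta_K/\omega$. As $\gamma\downarrow0$, we have $q(1+q)\gamma\to1$. Uniformly in $0<u\le r\le1$, we also have $q\omega(\gamma u)\to0$ and $\gamma r\,\omega'(\gamma u)/\omega(\gamma r)\to1$. The Neumann series shows that $\Psi_\gamma$ converges in $C^1[0,1]$ to the solution of
\[
\Psi(r)=1-\beta_K\int_0^r\frac1{r'}\int_0^{r'}\Psi(u)\,du\,dr' .
\]
This solution is $\sum_{k\ge0}(-\beta_Kr)^k/(k!)^2=J_0(2\sqrt{\beta_Kr})$. Its zeros are simple, and it does not vanish at $r=0$ or $r=1$. Hence $\Psi_\gamma$ has the same number of zeros in $(0,1)$ for small $\gamma$. Theorem~\ref{thm:bandit}(c) gives (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:replay}}
\begin{proof}
Condition on the directions. The component of $x_t$ orthogonal to $u_t$ is Gaussian and independent of the scores. Resampling the component along $u_t$ gives $X_n=Z+\Delta$. Here $Z$ has independent $N(0,1/d)$ entries, and $\Delta$ has columns $d^{-1/2}e_tu_t$, where $e_t$ is a Gaussian maximum minus a standard normal variable. In particular, $\max_te_t^2=O_\PP(\log d)$.

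The matrix $U=d^{-1}\sum_tu_tu_t\T$ has trace at most one. Let $\Pi$ be its spectral projection for the eigenvalues at most $d^{-1/2}$. Then $\Pi$ has rank at least $d-\sqrt d$, and
\[
\|\Pi\Delta\|_\op^2\le\max_te_t^2\,\|\Pi U\Pi\|_\op\pto0 .
\]
The projection $\Pi$ depends only on the directions. So $\Pi Z$ is a Gaussian matrix with $d-o(d)$ effective rows and $n$ columns, and its smallest singular value is at least $1-\sqrt\gamma-o_\PP(1)$. Since $\|X_ny\|\ge\|\Pi X_ny\|$ for all $y$, we obtain $\lambda_-(G_n)\ge a_\gamma-o_\PP(1)$. The bulk law gives the reverse inequality.
\end{proof}

\end{document}
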